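\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{A tight bound for online packing of known batches of boxes\\ in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical lower bounds for online rectangle packing use one sequence of large batches of identical items, and hide only the batch after which the input stops. We ask how much such inputs can prove. For oriented boxes of any sufficiently large fixed dimension, the answer is exactly $e$. Our threshold on the dimension is explicit but enormous. We also give inputs of this form that prove lower bounds of $(1+1/k)^k$ in dimension $2k+1$, and of more than $1.9138$ for rectangles.
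\end{abstract}

\section{Introduction}

In $d$-dimensional box packing, items are axis parallel boxes with sides in $(0,1]$, and bins are unit cubes. Items may not be rotated, their interiors must be disjoint, and the number of bins is to be minimized. The case $d=1$ is classic bin packing, and the case $d=2$ is rectangle packing. An online algorithm chooses a bin for each item before it sees the next one. Its asymptotic competitive ratio is the limit superior of the worst ratio between its cost and the optimal cost $OPT$, as $OPT$ grows.

Csirik and van Vliet \cite{CV} obtained a ratio of about $1.691^d$, and Han et al.\ \cite{Han} obtained $2.5545$ for rectangles. Lower bounds for rectangles began with the value $1.6$ of Galambos \cite{G}, which was raised to $1.802$ \cite{GV}, $1.851$ \cite{vV} and $1.859$ \cite{BHSVW}. Blitz \cite{Blitz} outlined a bound of $1.907$, and Epstein \cite{E} proved $\frac{1274}{667}\approx 1.91004$. For $d=3$, van Vliet \cite{vV} proved $2.043$.

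All these lower bounds use one form of input, which is discussed at length in \cite{E}. A \emph{batch sequence} $L$ is a finite list of boxes, where the $j$th box has an \emph{amount} $\alpha_j>0$. For a large integer $N$, batch $j$ consists of $\lfloor \alpha_jN\rfloor$ copies of the $j$th box, and the input may stop after any batch. An algorithm that knows $L$ and $N$ is just a packing $A$ of the full input. Let $A_j$ be the number of its bins that contain an item of the first $j$ batches, and let $OPT_j$ be the optimal cost for these batches. Define
$$R(L)=\liminf_{N\to\infty}\ \min_A\ \max_j \frac{A_j}{OPT_j}, \qquad R_d=\sup_L R(L),$$
where the supremum is over batch sequences of dimension $d$. Thus $R_d$ is the limit of the lower bounds that such inputs can give. It is also the price of not knowing when a known input will end. Adding a side of length $1$ to every box shows that $R_d\le R_{d+1}$.

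Epstein's improvement came from inserting an unbounded number of additional batches. It is natural to ask how far one can go with arbitrarily many batches of arbitrary shapes, and whether further dimensions always help. We show that they do not: there is a constant $d_0$ such that
$$R_d=e \quad\mbox{for every } d\ge d_0 .$$
Our proof gives $d_0<10^{528}$, and we have not tried to optimize this. By \cite{Han} we have $R_2<e$, so the least valid $d_0$ is at least $3$. We do not determine $R_d$ for small $d$, but we prove that $R_{2k+1}\ge(1+1/k)^k$ for all $k\geq 1$. For $k=1$ this is weaker than \cite{vV}, while the next cases are $R_5\ge 2.25$ and $R_7>2.37$. We also refine the input of \cite{E} and obtain $R_2>1.9138$. The lower bounds hold for randomized algorithms too, and they allow positions inside the bins to be chosen at termination.

Let us compare the methods with earlier ones. The bound $R_d\le e$ is an application of the standard doubling method with a random offset (see \cite{LNRW}), so our contribution is in the lower bounds. We analyze them by weights, as in \cite{BBG,BDE,E}. The closest earlier result is that of Azar, Cohen and Roytman \cite{ACR} for splittable vector packing. Their lower bound tends to $e$ as the dimension grows, and every batch uses a new coordinate. On a logarithmic time scale, our weights and optimal costs follow the same profile as theirs. For $d=1$, batch sequences give $\frac{248}{161}$ \cite{BBG}, and a branching, adaptive input gives more \cite{BBDEL}. Limits on extensions of that particular input are studied in \cite{M}.

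In a fixed dimension there are two difficulties. First, coordinates must be reused indefinitely. We do this in Section \ref{cyc} with a cyclic family of boxes, whose nested perturbations are in the spirit of \cite{G}. Second, to reach $e$ we let the largest weight of a bin decrease continuously over time, by confining each item to a region that depends on its arrival time. Only other items can confine it. In Section \ref{tight} we therefore run many copies of the input, whose items form staircases for each other. An algorithm may omit steps from these staircases, and the main point is that it never gains more space in this way than it loses.

\section{Weights and the upper bound}

Two packed boxes are \emph{separated} in a coordinate if their projections on it have disjoint interiors. A packing is valid exactly when every pair is separated in some coordinate.

We use the following form of the weight method \cite{BBG,BDE}. Split the batches of $L$ into consecutive \emph{groups}, and give the items of every batch a non-negative weight. Let $W$ be the sum, over all batches, of amount times weight.

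\begin{lemma}\label{weights}
Let $(V_j)$ be non-increasing, with value $0$ after the last group. Assume that every bin with items only from group $j$ and later groups has weight at most $V_j$, and that the optimal cost at the end of group $j$ is at most $\Omega_jN+O(1)$. Then
$$R(L)\ \ge\ \frac{W}{\sum_j\Omega_j(V_j-V_{j+1})}.$$
\end{lemma}
\begin{proof}
Let $a_j$ be the cost of the algorithm at the end of group $j$, with value $0$ before the first group. Counting weight by the group in which a bin was opened gives
$$WN-O(1)\le\sum_j(a_j-a_{j-1})V_j=\sum_ja_j(V_j-V_{j+1}),$$
and the claim follows.
\end{proof}

This inequality is linear, so it holds for expected costs as well. To justify a value $\Omega_j$, it suffices to give a random feasible bin in which the expected number of items of each type is at least $1/\Omega_j$ times the amount presented so far. Indeed, there are finitely many possible contents of a bin, so rounding their multiplicities costs $O(1)$ bins.

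\begin{theorem}\label{upper}
For every $d$, we have $R_d\le e$.
\end{theorem}
\begin{proof}
As a function of $N$, the cost $OPT_j$ is subadditive up to a constant. Hence $\omega_j=\lim_N OPT_j/N$ exists, and it is positive and non-decreasing in $j$. Fix an integer $H$, and split every batch into $H$ almost equal parts, numbered $0,\ldots,H-1$. The \emph{class} of part $i$ of batch $j$ is the least integer $k$ with $\omega_j\le e^{k+i/H}$.

For each pair $(i,k)$, pack all parts with number $i$ and class $k$ optimally, in bins of their own. Up to $O(1)$ items, they are contained in a $1/H$ fraction of a prefix $j$ with $\omega_j\le e^{k+i/H}$. So they need at most $e^{k+i/H}N/H+o(N)$ bins.

By the end of batch $j$, only pairs with $e^{k+i/H}<e\omega_j$ have been used. Distinct pairs give distinct powers of $e^{1/H}$, and therefore
$$A_j\le \frac{e\,\omega_jN}{H(1-e^{-1/H})}+o(N).$$
The denominator tends to $1$ as $H$ grows.
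\end{proof}

\section{Lower bound for rectangles}

We start from the input of \cite{Blitz,E} and keep its last eight types, up to the choice of perturbations. The narrowest type of each low row is split into two.

There are five rows. Let $(k_1,\ldots,k_5)=(1,2,6,42,1806)$, so that $k_{j+1}=k_j(k_j+1)$. Items of row $j$ have height $\frac1{k_j+1}+10^{-8}$, and hence the heights of rows $j,\ldots,5$ sum to less than $1/k_j$. Let $\delta_j=100^{j-7}$. In row $j$, type $w^+$ has width $w(1+\delta_j)$ and type $w^-$ has width $w-\delta_j$. We call $w$ the \emph{nominal} width. The weight of the item is $u_jw$, where $u_j$ is given in Table \ref{rect}.

The rows arrive in the order $5,4,3,2,1$, and the types of a row arrive by increasing width. Every type has amount $1$ and is a group by itself. Suppose that the types of row $j$ presented so far have total nominal width $\omega\in\{\frac18,\frac14,\frac12,1\}$. We use
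\begin{equation}\label{om}
\Omega=\frac{\omega}{k_j+1}+\frac1{k_{j+1}}\quad (j\le4),\qquad\quad \Omega=\frac{\omega}{1806}\quad(j=5).
\end{equation}

\begin{table}[h!]
\renewcommand{\arraystretch}{1.4}
$$\begin{array}{|c|c|c|c|c|}
\hline
\mbox{row } j&\mbox{types}&u_j&\mbox{bounds }V&\mbox{contribution to the denominator}\\ \hline
5&\frac18^-,\frac18^+,\frac14^+,\frac12^+&\frac{25}{252}&\frac{215}{96}\cdot(80,70,68,64)&<0.00650\\ \hline
4&\frac18^-,\frac18^+,\frac14^+,\frac12^+&\frac{10}{3}&\frac74\cdot(80,70,68,64)&<0.54908\\ \hline
3&\frac18^-,\frac18^+,\frac14^+,\frac12^+&16&96,84,72,68&69/14\\ \hline
2&\frac14^-,\frac14^+,\frac12^+&24&48,42,36&19/2\\ \hline
1&\frac14^-,\frac14^+,\frac12^+&24&24,18,12&81/4\\ \hline
\end{array}$$
\caption{\label{rect}The eighteen rectangle types and the values used in Lemma \ref{weights}.}
\end{table}

We have $W=\sum_ju_j>67.4325$, and the denominator in Lemma \ref{weights} is below $35.2342$. The quotient exceeds $1.9138$. It remains to justify the values $\Omega$ and $V$.

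\begin{lemma}
The values in (\ref{om}) are valid.
\end{lemma}
\begin{proof}
One item of each presented type of row $j$ gives a total width below $\omega$. So this row fits into $\omega N+O(1)$ shelves of width $1$. Similarly, each row $i>j$ fits into $N$ shelves. Join every shelf of row $j$ with one shelf of each row $i>j$, and pack $k_j$ such stacks per bin. If $j\le 4$, the remaining shelves form at most $(1-\omega)N$ stacks, which are packed $k_{j+1}$ per bin. Finally, $\frac{\omega}{k_j}+\frac{1-\omega}{k_{j+1}}=\frac\omega{k_j+1}+\frac1{k_{j+1}}$.
\end{proof}

\begin{lemma}
The bounds $V$ in Table \ref{rect} are valid.
\end{lemma}
\begin{proof}
We count along lines, as in \cite{E}. Let the earliest permitted type belong to row $j$. Draw $k_j$ horizontal lines that cut the bin into equal strips. An item of row $i\le j$ has at least $\lfloor\frac{k_j+1}{k_i+1}\rfloor$ lines through its interior, and we divide its weight equally among its lines. Per unit of nominal width, a line receives at most $u_j$ from any item. From an item of a row $i<j$ it receives at most $u_j'$, where $u'_3=12$, $u'_4=\frac83$ and $u'_5=\frac5{63}$.

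A line meets at most eight items. Their total nominal width is a multiple of $\frac18$ that is at most $1+8\delta_5$, so it is at most $1$. This gives the bound $k_ju_j$ for the first type of each row.

Now let the earliest permitted type be $w^+$. Since $\delta_j/8>8\delta_{j-1}$, a line that meets an item of row $j$ has total nominal width strictly below $1$. In particular, row $j$ contributes at most $1-w$ to this width. For $j=1$ we obtain $18$ and $12$. For $j=4,5$ we have $u_j=\frac54u'_j$, so such a line receives at most $u'_j(\frac78+\frac{1-w}4)$. Any other line receives at most $u'_j$, which is no larger. Multiplying by $k_j$ gives the values in the table.

Let $j=2$. A bin without an item of row $2$ has weight at most $24$. A line that meets such an item receives at most $18$, which gives $18+24=42$. For $w=\frac12$, a bin with one item of row $2$ has weight at most $12+24$. If it has two, they meet different lines, and the weight is at most $18+18$.

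Let $j=3$. A line receives at most $14$ if $w=\frac18$. It receives at most $12$ if $w=\frac14$, since all nominal widths are then multiples of $\frac14$. For $w=\frac12$, let there be $x\le6$ items of row $3$, and let the other items have total nominal width $y/4$. Each of the latter meets at least two lines, so $2y\le x+4(6-x)$. Also $y\le8$, by the bound $48$. For $x=0,\ldots,6$, the weight $8x+6y$ is thus at most $48,56,64,66,68,64,66$, respectively.
\end{proof}

\begin{theorem}
We have $R_2>1.9138$.
\end{theorem}

\section{Lower bounds approaching $e$}\label{cyc}

Let $m,P\ge2$ be integers and let $r=\frac m{m-1}$. Fix a strictly decreasing sequence $(\eps_s)_{s\in\mathbb Z}$ of rationals in $(0,\frac1{m(m+1)})$. Index the coordinates by $\mathbb Z_P$. For a \emph{phase} $s\in\mathbb Z$ and a \emph{direction} $c\in\mathbb Z_P$, the \emph{core} $B(s,c)$ is the box with
\begin{itemize}
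\item a short side $\frac1m-\eps_s$ in coordinate $c$;
\item a long side $1-\frac1m+\eps_{s-j}$ in coordinate $c+j$, for $j=1,\ldots,P-1$.
\end{itemize}
Its weight is $r^{-s}/m$.

For the input of this section, let $P=2m-1$. Group $s$, for $0\le s<T$, has amount $mr^s/P$ of each core of phase $s$, so $W=T$. We will show that $V_s=r^{-s}$ and $\Omega_s=mr^{s-m+1}$ are valid. Lemma \ref{weights} then gives
$$R_{2m-1}\ \ge\ \frac{T}{T-1+m}\cdot r^{m-1},$$
which tends to $r^{m-1}$ as $T$ grows. The next two lemmas hold for all $m$ and $P$, and are used again in Section \ref{tight}.

\begin{lemma}\label{corew}
For every integer $a$, a bin of cores of phases at least $a$ has weight at most $r^{-a}$.
\end{lemma}
\begin{proof}
We use a conservative scale in the sense of \cite{FS}. Replace each short side by $\frac1m$. Replace a long side $1-\frac1m+\eps_{s'}$ by $1-\frac1m$ if $s'\ge a$, and by $1$ otherwise.

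Sides whose sum was at most $1$ still have sum at most $1$. Indeed, short sides exceed $\frac1{m+1}$, so such a collection has either at most $m$ short sides, or one long side and at most one short side. If a short side of phase $s$ accompanies the long side, then $\eps_{s'}\le\eps_s$, and so $s'\ge s\ge a$.

In each coordinate, let the new position of an item be the largest new total length of a set of pairwise separated items that lay entirely before it. All separations are preserved and all items stay in the bin. A core of phase $s$ now has volume $\frac1mr^{-\min\{s-a,P-1\}}$, which is at least $r^a$ times its weight.
\end{proof}

\begin{lemma}\label{chain}
Let $a\le\sigma$ be integers with $\sigma-a+m<P$. There is a random feasible bin $C(a,\sigma)$ with $m$ cores of phase $\sigma$ and one core of each phase $a,\ldots,\sigma-1$. For each $s<a$, it also has one core of phase $s$ with probability $r^{s+1-a}$. In each phase, all directions are equally likely.
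\end{lemma}
\begin{proof}
The numbers $r^{s+1-a}$, for $s<a$, are at most $1$ and sum to $m$. Partition $[0,m)$ into half-open intervals of these lengths. Select the phases whose intervals meet a uniformly random translate of $\mathbb Z$. This selects $m$ phases, with the required probabilities. Together with $a,\ldots,\sigma$ they form a list $\sigma=s_0>s_1>\cdots>s_k$, where $k<P$.

Choose $c$ uniformly. Stack $m$ copies of $B(\sigma,c)$ along coordinate $c$. For $1\le j\le k$, put $B(s_j,c+j)$ at the upper end of coordinate $c+j$. In all other coordinates, items start at $0$. For $i<j$, a core of phase $s_i$ has side $1-\frac1m+\eps_{s_i-(j-i)}$ in coordinate $c+j$. As $s_j\le s_i-(j-i)$, it is separated there from the core of phase $s_j$.
\end{proof}

Lemma \ref{corew} justifies the values $V_s$. To justify $\Omega_u$, let $a=u-m+2$, so that $\Omega_u=(m-1)r^a$. The numbers
$$\Pi_s=\frac{(u-s+1)\,r^{s-a}}{m-1}\qquad(a\le s\le u+1)$$
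decrease from $1$ to $0$. Choose $\sigma$ with $\Pr[\sigma\ge s]=\Pi_s$. Since $\sigma-a+m\le2m-2<P$, we may take the bin $C(a,\sigma)$. The expected number of cores of phase $s$ is $m\Pi_s-(m-1)\Pi_{s+1}$ for $a\le s\le u$, and $r^{s+1-a}$ for $s<a$. Both expressions equal $mr^s/\Omega_u$, as required. Writing $m=k+1$, we have proved the following.

\begin{theorem}
For every integer $k\ge1$, we have $R_{2k+1}\ge(1+1/k)^k$.
\end{theorem}

\section{Lower bound of $e$ in a fixed dimension}\label{tight}

We use the cores with $m=7$ and $P=15$. Thus $r=\frac76$, and $h=\ln r$ lies in $(\frac17,\frac16)$. The input depends on two large integers $K$ and $T$. The dimension depends on neither.

\subsection{The input}

\paragraph{Time.} Phase $s$ is the time interval $[sh,(s+1)h)$. For $\theta$ in this interval, let $F(\theta)=7r^se^{-\theta}-6$. This function decreases from $1$ to $0$ during each phase, and
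\begin{equation}\label{interp}
e^{-\theta}=r^{-s-1}\left(1+F(\theta)/6\right).
\end{equation}
Let $X_s$ denote a random time in phase $s$ with density $7r^se^{-\theta}$, so that $\Pr[X_s\ge\theta]=F(\theta)$.

Define $\kappa(\theta)\in[0,2]$ so that the part of the unit square with $x+x'\le\kappa(\theta)$ has area $F(\theta)$. For $\xi\in[0,1]$ let
$$\pi(\theta,\xi)=\xi\cdot(\kappa_1,\kappa_2)+(1-\xi)\cdot(\kappa_2,\kappa_1),\qquad\mbox{where } \kappa_1=\min\{\kappa(\theta),1\},\quad \kappa_2=\kappa(\theta)-\kappa_1 .$$
As $\xi$ varies, this point runs along the segment $x+x'=\kappa(\theta)$ of the square. Within a phase, both of its coordinates are non-increasing in $\theta$. If $\xi$ is uniform and independent of $X_s$, then $\pi(X_s,\xi)$ is uniform in the square.

\paragraph{Tracks.} Let $M=5000$, $\Gamma=18(M+2)$ and $n=(2\Gamma+1)^{100}$. The \emph{tracks} are the $n$ vectors of $\mathbb Z_{2\Gamma+1}^{100}$. For distinct tracks $i,j$, we draw an arc $j\to i$ of color $\gamma\in\{1,\ldots,\Gamma\}$ if the first nonzero entry of $i-j$ is $\gamma$. Every pair of tracks is joined by exactly one arc, and the following properties hold.
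\begin{itemize}
\item[(T1)] Every track has $\Delta=\frac{n-1}{2\Gamma}$ incoming arcs of each color.
\item[(T2)] A set of tracks that spans no arc of color $\gamma$ has size at most $\Gamma^{100}$.
\end{itemize}
The first follows by symmetry. For the second, the set of first entries is disjoint from its translate by $\gamma$, so it has at most $\Gamma$ elements. Now fix the first entry and use induction on the length of the vectors.

We rename the colors as the pairs $(g,\ell)$, where $1\le g\le18$ and $\ell\in\{0,\ldots,M-1\}\cup\{\mathsf x,\mathsf y\}$. Every track owns a \emph{block} of $51$ coordinates. Fifteen of them hold a core, and the others are called $x_g$ and $y_g$, for $1\le g\le18$. The dimension is $d_0=51n<10^{528}$.

\paragraph{Items.} An item is specified by a time $\theta$ (of phase $s$, say), a number $\xi\in[0,1]$, a direction $c$, a track $j$, and a \emph{mark} $\rho\in\{\frac1K,\ldots,\frac{K-1}K\}$. It has \emph{labels} $\lambda_1,\ldots,\lambda_{18}$, which form nine consecutive pairs, numbered $0,\ldots,8$.
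\begin{itemize}
\item Pair $s \bmod 8$ is $\pi(\theta,\xi)$, with both entries rounded up to multiples of $\frac1K$.
\item The other pairs among $0,\ldots,7$ are $(1,1)$.
\item Pair $8$ is $(\lambda_{17},\lambda_{18})=(\rho,1-\rho)$.
\end{itemize}
In the core coordinates of its own block, the item has the sides of $B(s,c)$. Further sides are given in Table \ref{sides}, where $\zeta(\lambda)=\frac{4-\lambda}{10}$. All remaining sides are $1$. The weight of the item is $K^{-18}$ times the weight of its core.

\begin{table}[h!]
\renewcommand{\arraystretch}{1.4}
$$\begin{array}{|l|c|c|}
\hline
\mbox{block}&\mbox{side in }x_g&\mbox{side in }y_g\\ \hline
\mbox{block $j$, for every $g$}&\frac1{3K}&\zeta(\lambda_g)\\ \hline
\mbox{block $i$, if $j\to i$ has color $(g,\mathsf x)$}&\frac23&1\\ \hline
\mbox{block $i$, if $j\to i$ has color $(g,\mathsf y)$}&1&\frac35\\ \hline
\mbox{block $i$, if $j\to i$ has color $(g,\ell)$, $0\le \ell<M$; here $\eta=\frac{\ell+\rho}M$}&1-\frac\eta3&1-\zeta(\eta)\\ \hline
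\end{array}$$
\caption{\label{sides}Sides of an item of track $j$ with mark $\rho$.}
\end{table}

In the last case of the table, we say that the item is a \emph{step at $\eta$} for $(i,g)$.

For each $c$, $j$ and $\rho$, the amount of items with parameters in $d\theta\,d\xi$ is
\begin{equation}\label{amount}
K^{17}(1-\rho)\cdot\frac{7r^s}{15}\ d\theta\,d\xi .
\end{equation}
Let $\delta=h/K$. Group $\nu$, for $0\le\nu<T$, consists of the items with times in $[\nu\delta,(\nu+1)\delta)$. Since labels are rounded, a group has finitely many types. Their amounts are obtained by integrating (\ref{amount}), and the types of positive amount arrive as batches in any fixed order.

\paragraph{The ratio.} As $\sum_\rho(1-\rho)=\frac{K-1}2$, the total weight is $W=T\delta\cdot\frac n2(1-\frac1K)$. We will justify the values
$$\Omega_\nu=e^{(\nu+1)\delta-1}\qquad\mbox{and}\qquad V_\nu=\frac n2\left(1+\frac2K\right)e^{-\nu\delta}.$$
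Lemma \ref{weights} then gives
\begin{equation}\label{final}
R_{d_0}\ \ge\ \frac{K-1}{K+2}\cdot\frac{T\delta}{e^{\delta-1}\left((T-1)(1-e^{-\delta})+1\right)} .
\end{equation}
As $T$ grows, this tends to $e\cdot\frac{K-1}{K+2}\cdot\frac{\delta}{e^\delta-1}$, which tends to $e$ as $K$ grows.

\subsection{The optimal costs}

A \emph{cell} is a vector $(k_1,\ldots,k_{18})\in\{1,\ldots,K\}^{18}$. An item is \emph{admissible} for it if $k_g/K\le\lambda_g$ for all $g$.

\begin{lemma}\label{fit}
For every track and every cell, choose a collection of admissible items of this track whose cores fit into a $15$-dimensional bin. Then all the chosen items fit into one $d_0$-dimensional bin.
\end{lemma}
\begin{proof}
In its own block, an item keeps the position of its core, occupies $[\frac{k_g-1}{3K},\frac{k_g}{3K}]$ in $x_g$, and occupies $[0,\zeta(\lambda_g)]$ in $y_g$. In all coordinates of other blocks, it is placed at the upper end. Two items of one track are separated in some $x_g$ or by their cores.

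Consider an arc $j\to i$ and one item of each of these tracks. In block $i$, the item of track $i$ lies within $[0,\frac13]$ in $x_g$ and within $[0,\frac25]$ in $y_g$. This settles the colors $(g,\mathsf x)$ and $(g,\mathsf y)$. A step at $\eta$ occupies $[\frac\eta3,1]$ in $x_g$ and $[\zeta(\eta),1]$ in $y_g$. If $\lambda_g\ge\eta$, the two items are separated in $y_g$. Otherwise $\frac{k_g}{3K}\le\frac{\lambda_g}3<\frac\eta3$, and they are separated in $x_g$.
\end{proof}

Suppose that the input stops at time $u$. Let
$$t=u-1,\qquad a=\lfloor t/h\rfloor,\qquad b=\lfloor u/h\rfloor,\qquad \mu=u/h-b\in[0,1).$$
Then $b-a\in\{6,7\}$, so $C(a,\sigma)$ exists for all $a\le\sigma\le b$. Define $D(\theta)=\max\{1,e^{\theta-t}\}$ in phases $a,\ldots,b-1$, and $D(\theta)=\mu e^{\theta-t}$ in phase $b$.

\begin{lemma}\label{stop}
Let $X_a,\ldots,X_b$ be independent. Given their values, one can choose a random $\sigma\in\{a,\ldots,b\}$ with the following property. For each $a\le s\le b$, the expected number of cores of phase $s$ in $C(a,\sigma)$, conditioned on $X_s=\theta$, is $D(\theta)$.
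\end{lemma}
\begin{proof}
Let $\Pi_a=1$, $\Pi_{b+1}=0$, and $\Pi_s=(u-sh)e^{sh-t}$ for $a<s\le b$. These numbers are at most $1$, since $(1-z)e^z\le1$. Integration gives
$$\Ex D(X_s)=\begin{cases}7-7r^ae^{-t}\,(u-(a+1)h)& s=a,\\ 7r^se^{-t}\,h& a<s<b,\\ 7r^be^{-t}\,(u-bh)&s=b.\end{cases}$$
In all three cases, this equals $7\Pi_s-6\Pi_{s+1}$.

We define functions $\beta_s$ and $q_s$ on phase $s$. For $s\le b-2$, let $\beta_s=1$ and $q_s(\theta)=\frac16(7-D(\theta)/\Pi_s)$. For $s=b-1,b$, let $\beta_s(\theta)=e^\theta/\Ex e^{X_s}\le r$, and use the constants $q_{b-1}=\Pi_b/\Pi_{b-1}$ and $q_b=0$. In the last two phases $D$ is a constant multiple of $e^\theta$. Therefore
\begin{equation}\label{ids}
\Ex\beta_s(X_s)=1,\qquad \Pi_s\beta_s\cdot(7-6q_s)=D,\qquad \Ex[\beta_s(X_s)q_s(X_s)]=\frac{\Pi_{s+1}}{\Pi_s}\quad(s<b).
\end{equation}
Start a walk at $a$. From $s<b$, move to $s+1$ with probability $q_s(X_s)\beta_{s+1}(X_{s+1})$, and otherwise stop. Let $\sigma$ be the final position.

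We check that these are probabilities. For $s\le b-2$ we have $D\ge1\ge\Pi_s$, so $q_s\le1$. For $s=a$ we have $D/\Pi_s\le r$, and for $a<s\le b-2$ we have
$$\frac{D(\theta)}{\Pi_s}=\frac{e^{\theta-sh}}{u-sh}\le\frac r{2h}<7.$$
So $q_s\ge0$. For $s=b-2$ the same quotient exceeds $\frac1{3h}>2$, and hence $q_{b-2}\beta_{b-1}\le\frac56\cdot\frac76<1$. Finally, $q_{b-1}=\frac{r\mu}{1+\mu}$, so $q_{b-1}\beta_b\le r^2/2<1$.

Given all the variables, the walk reaches $s$ with probability $\beta_s(X_s)\prod_{a\le i<s}\beta_i(X_i)q_i(X_i)$. By independence and (\ref{ids}),
$$\Pr[\sigma\ge s\mid X_s=\theta]=\Pi_s\beta_s(\theta),\qquad \Pr[\sigma>s\mid X_s=\theta]=\Pi_s\beta_s(\theta)q_s(\theta).$$
The required expectation is seven times the first probability minus six times the second. By (\ref{ids}), it is $D(\theta)$.
\end{proof}

\begin{lemma}\label{opt}
The items with times below $u$ can be packed into $e^{u-1}N+O(1)$ bins.
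\end{lemma}
\begin{proof}
We construct a random bin. For every track, and every cell with $k_{17}+k_{18}\le K$, do the following.

Choose a uniform point $p$ in $\prod_{g\le16}(\frac{k_g-1}K,\frac{k_g}K)$. For every phase $s$, write pair number $s\bmod8$ of $p$ as $\pi(\theta_s,\xi_s)$, with $\theta_s$ in phase $s$. Choose $\sigma$ by the rule of Lemma \ref{stop} for the values $\theta_a,\ldots,\theta_b$. Then draw $C(a,\sigma)$ using fresh randomness. Extend each core of phase $s$ to an item of this track with parameter $\xi_s$ and mark $k_{17}/K$. Its time is $\theta_s$ if $s<b$, and it is $bh+\mu(\theta_b-bh)\le\theta_b$ if $s=b$. Items with negative times are discarded.

By the monotonicity of $\pi$, each of the first sixteen labels is at least the corresponding coordinate of $p$. Labels are multiples of $\frac1K$, so all these items are admissible. By Lemma \ref{fit}, the bin is feasible.

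Fix a track and a mark $\rho$. There are $K(1-\rho)$ choices of $k_{18}$. Summing an expectation over $k_1,\ldots,k_{16}$ gives $K^{16}$ times the expectation for a uniform $p\in[0,1]^{16}$. For such a point, $\theta_s$ is distributed as $X_s$, and $\xi_s$ is uniform and independent of it. Moreover, the pairs $(\theta_s,\xi_s)$ with $a\le s\le b$ are independent, since these phases are distinct modulo $8$.

Condition on $(\theta_s,\xi_s)=(\theta,\xi)$. For $a\le s<b$, the expected number of cores of phase $s$ is $D(\theta)\ge e^{\theta-t}$. For $s<a$, it is $r^{s+1-a}\ge e^{\theta-t}$. Multiplying by the density $7r^se^{-\theta}$ of $X_s$, we get items with density at least $7r^se^{-t}$ in $(\theta,\xi)$. In phase $b$, the density with respect to $\theta_b$ is $7\mu r^be^{-t}$. The change of time turns it into density $7r^be^{-t}$ on $[bh,u)$, an interval that is empty if $\mu=0$.

All directions are equally likely. Thus the expected contents of the bin are at least $e^{-t}$ times (\ref{amount}), for all times in $[0,u)$.
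\end{proof}

\subsection{The weight of a bin}

A finite set $S\subset(0,1)$ cuts $[0,1]$ into intervals, which we call its \emph{gaps}. Let $E(S)$ be the sum of their squared lengths. Thus $E(\emptyset)=1$, and adding points decreases $E$. For $\lambda\in[0,1]$, let $\lceil\lambda\rceil_S$ be the least element of $S$ strictly above $\lambda$, or $1$ if there is none.

\begin{lemma}\label{stair}
Let $S,S'\subset(0,1)$ and $\Lambda\subset[0,1]^2$ be finite. Let $H=E(S)+E(S')$ and
$$Z=\bigcup_{(\lambda,\lambda')\in\Lambda}[0,\lceil\lambda\rceil_S]\times[0,\lceil\lambda'\rceil_{S'}].$$
\begin{enumerate}
\item If $\lambda+\lambda'\le\kappa$ on $\Lambda$, then the part of $Z$ with $x+x'>\kappa$ has area at most $3H$.
\item If $\Lambda=\{(\rho,1-\rho):\rho\in Q\}$ with $Q\subset(0,1)$, then $Z$ has area at most $\frac12-\frac16E(Q)+\frac72H$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $Z$ is a union of rectangles $I\times I'$, where $I$ and $I'$ are gaps of $S$ and $S'$, and where the lower left corner satisfies $x+x'\le\kappa$. If such a rectangle extends above the line $x+x'=\kappa$, then $I$ meets $\kappa-I'$. Charge its area to the longer of its two gaps. The partners charged to a gap $I$ lie in an interval of length $3|I|$, so $I$ is charged at most $3|I|^2$. This proves the first part.

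For the second part, consider a gap $[\rho_1,\rho_2]$ of $Q$, of length $\gamma$. Let
$$z=\min\{\gamma,\lceil\rho_1\rceil_S-\rho_1\},\qquad z'=\min\{\gamma,\lceil1-\rho_2\rceil_{S'}-(1-\rho_2)\},\qquad f=\max\{0,\gamma-z-z'\}.$$
The triangle given by $x>\rho_1+z$, $x'>1-\rho_2+z'$ and $x+x'<1$ has area $f^2/2$. It avoids $Z$, since every $\rho\in Q$ satisfies $\rho\le\rho_1$ or $\rho\ge\rho_2$. Triangles of different gaps are disjoint.

The intervals $(\rho_1,\rho_1+z)$ are disjoint and avoid $S$, so $\sum z^2\le E(S)$. Likewise $\sum z'^2\le E(S')$. Since $\gamma^2\le3(f^2+z^2+z'^2)$, we get $\sum f^2\ge\frac13E(Q)-H$. So the part of $Z$ with $x+x'\le1$ has area at most $\frac12-\frac16E(Q)+\frac12H$. The first part, with $\kappa=1$, bounds the rest.
\end{proof}

From now on, fix any packed bin whose items all have times at least $t$, and let $a=\lfloor t/h\rfloor$. For a track $i$, let $w_i$ be the total weight of its items in the bin. Let $Q_i$ be the set of their marks, and let $E_i=E(Q_i)$.

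A track is \emph{present} if it has an item in the bin. An absent track has $E_i=1$. A present track is \emph{guarded} if, for every color, it has an incoming arc of this color from a present track. Let $S_{ig}$ be the set of all $\eta$ such that the bin contains a step at $\eta$ for $(i,g)$, and let $H_i=\sum_gE(S_{ig})$. The next lemma says that a track loses weight through gaps in its own marks, and can gain weight through gaps in the steps around it.

\begin{lemma}\label{track}
Every track satisfies $w_i\le2\cdot10^{18}e^{-t}$. A guarded track satisfies
$$w_i\le e^{-t}\left(\frac12+\frac1K-\frac{E_i}6+4H_i\right).$$
\end{lemma}
\begin{proof}
Outside its own block, every side of an item exceeds $\frac12$. Hence two items of track $i$ can be separated only in block $i$. Project the items of this track on the $36$ coordinates $x_g,y_g$ of block $i$. The items above a generic point have disjoint cores. By Lemma \ref{corew}, these cores have weight at most $r^{-a}\le2e^{-t}$. Every projection has volume at least $(10K)^{-18}$, and integration gives the first claim.

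Let $i$ be guarded. Consider an arc $j\to i$ of color $(g,\ell)$, and one item of each of these tracks. The item of track $i$ has all sides $1$ in block $j$, and in any third block both items have all sides above $\frac12$. So they must be separated in coordinate $x_g$ or $y_g$ of block $i$. We use this for each of the three kinds of colors.

The item supplied by color $(g,\mathsf y)$ is separated in $y_g$ from all items of track $i$. As $\frac35+2\cdot\frac3{10}>1$, no two items of track $i$ are separated in $y_g$.

Let $U_g(\lambda)$ be the union of the projections on $x_g$ of the items of track $i$ with $\lambda_g\le\lambda$. The item supplied by color $(g,\mathsf x)$ shows that $|U_g(\lambda)|\le\frac13$. A step at $\eta>\lambda$ cannot be separated from these items in $y_g$, because $\zeta$ is strictly decreasing. So it is separated from them in $x_g$, where it leaves a total length of $\eta/3$, wherever it is placed. Hence
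\begin{equation}\label{len}
3\,|U_g(\lambda)|\le\lceil\lambda\rceil_{S_{ig}} .
\end{equation}

For each $g$, the sets $U_g(\lambda)$ are nested. Consequently, the area of a finite union of products $U_g(\lambda)\times U_{g+1}(\lambda')$ does not change if every factor is replaced by an interval of the same measure that starts at $0$. By (\ref{len}), this area is at most $\frac19$ times the area of the corresponding set $Z$ of Lemma \ref{stair}.

Let $\omega\le1$ be the area of $Z$ for pair $8$ and the labels of all items of track $i$. Let $\omega'$ be its area for pair $a\bmod8$ and the labels of the items of phase $a$ in track $i$. The latter pairs have sum at most $\kappa(t)+\frac2K$. Lemma \ref{stair} gives
$$\omega\le\frac12-\frac{E_i}6+\frac72H_i,\qquad\qquad\omega'\le F(t)+\frac2K+3H_i .$$

Now project track $i$ on $x_1,\ldots,x_{18}$ only. Each item has a projection of volume $(3K)^{-18}$. The union of all projections has volume at most $3^{-18}\omega$, and the union of those of phase $a$ has volume at most $3^{-18}\omega\omega'$. Since no two of the items are separated in any $y_g$, the cores above a generic point are disjoint. By Lemma \ref{corew}, their weight is at most $r^{-a-1}$ if none of them has phase $a$, and at most $\frac76r^{-a-1}$ otherwise. We integrate, and use (\ref{interp}) together with $r^{-a-1}\le e^{-t}$ and $\omega\le1$, to get
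$$w_i\le r^{-a-1}\,\omega\left(1+\frac{\omega'}6\right)\le e^{-t}\left(\omega+\frac1K+\frac{H_i}2\right).$$
Substituting the bound on $\omega$ completes the proof.
\end{proof}

\begin{lemma}\label{bin}
The weight of the bin is at most $n(\frac12+\frac1K)e^{-t}$.
\end{lemma}
\begin{proof}
Let $\mathcal E=\sum_iE_i$, and let $n'$ be the number of tracks that are present but not guarded. The quantity $\frac12+\frac1K-\frac{E_i}6$ is positive for every track. So Lemma \ref{track} gives
$$e^t\sum_iw_i\ \le\ n\left(\frac12+\frac1K\right)-\frac{\mathcal E}6+4\sum_{i\ \mathrm{guarded}}H_i+2\cdot10^{18}\,n' .$$
We show that each of the last two terms is at most $\mathcal E/12$.

Let $i$ be guarded. For each $g$ and each $0\le\ell<M$, consider the $\Delta$ tracks with an arc of color $(g,\ell)$ to $i$. Let $j(g,\ell)$ be one of them with the smallest $E_j$. This track is present, since one of the $\Delta$ tracks is present and thus has $E_j<1$.

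The set $S_{ig}$ contains $\bigcup_\ell(\ell+Q_{j(g,\ell)})/M$. This union has a point inside each interval $(\frac\ell M,\frac{\ell+1}M)$, so the multiples of $\frac1M$ cut each of its gaps into at most two pieces. Hence
$$E(S_{ig})\le\frac2{M^2}\sum_\ell E_{j(g,\ell)} .$$
A minimum is at most an average, and arcs of different colors come from different tracks. Therefore $H_i\le\frac{2\mathcal E}{M^2\Delta}$. By (T1) we have $n/\Delta\le\frac52\Gamma$, and with $\Gamma=90036$ we obtain
$$4\sum_{i\ \mathrm{guarded}}H_i\le\frac{20\,\Gamma}{M^2}\,\mathcal E\le\frac{\mathcal E}{12}.$$

For the last term, assume that $n'>0$. Then for some track and some color, all $\Delta$ incoming arcs come from absent tracks. So
$$\mathcal E\ge\Delta\ge(2\Gamma)^{99}.$$
On the other hand, fix a color, and consider the present tracks that receive no arc of this color from a present track. They span no arc of this color, so by (T2) there are at most $\Gamma^{100}$ of them. Summing over the colors gives $n'\le\Gamma^{101}$. As $24\cdot10^{18}\,\Gamma^2<2\cdot10^{29}<2^{99}$, we get $2\cdot10^{18}\,n'\le\mathcal E/12$.
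\end{proof}

Lemma \ref{opt} with $u=(\nu+1)\delta$ justifies $\Omega_\nu$, and Lemma \ref{bin} with $t=\nu\delta$ justifies $V_\nu$. Thus (\ref{final}) holds, and $R_{d_0}\ge e$. Theorem \ref{upper} and the monotonicity of $R_d$ now give the main result.

\begin{theorem}
For every $d\ge d_0=51\cdot180073^{100}$, we have $R_d=e$. That is, for oriented $d$-dimensional boxes that arrive in a known batch sequence with an unknown stopping point, the supremum over all sequences of the best asymptotic competitive ratio is exactly $e$.
\end{theorem}

\end{document}
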